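# HOW EXACTLY MUST MONTE CARLO CFR READ THE PARENT'S SUM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Outcome-sampling Monte Carlo CFR can recover its exact average at an information set by reading the running sum of the player's preceding decision. A solver that fits this sum can read it only approximately. We show that, in the worst case, every rule based on these readings and on the set's own visits amplifies the error by the square root of the horizon. We assume regret matching, exploration by the traversing player only, and averaging on the player's own traversal. Let the sum after $t$ iterations be read with adversarial error at most $\gamma t$. For every large $T$ and every $\gamma\ge 1/T$ we construct two games on a fixed tree with six information sets, with payoffs that depend on the parameters. In one of them, with constant probability and at a time between $T/2$ and $T$, the exact average has exploitability at most $1/T$, while substituting the rule's output at a single set gives exploitability $\Omega(\min\{1,\gamma\sqrt T\})$. The parent-read rule matches this within a factor $O(\sqrt{\log T})$ whenever the nonzero payoffs sampled at the set have polynomially bounded ratios, as they do in these runs. The proof keeps sampled regret matching near a periodic orbit for $\Theta(\sqrt T)$ turns.

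## 1 INTRODUCTION

Counterfactual regret minimization (CFR) solves a two-player zero-sum game by running regret matching at every information set and averaging the iterates (Hart & Mas-Colell, 2000; Zinkevich et al., 2007). The weight of an iterate at a set is the player's own reach, the probability that its own earlier actions lead there. Monte Carlo CFR (Lanctot et al., 2009) touches a set only when a sampled history passes through it. Between two such visits the own reach can change unobserved.

Anonymous (2027) showed how to recover the missing weight. The player's preceding decision, called the parent, already stores the cumulative own reach of the set. Their parent-read rule takes differences of this sum and returns the exact average. They also give a game in which three other rules fail to converge, and they name networks that fit the average as the next application.

A fitted sum is inexact. An error of size $\gamma$ made once, in the final average, costs $O(\gamma)$ in exploitability. Taking differences can magnify it, but a better rule might smooth the readings or correct them with the own reach that it sees at each visit. We answer two questions. How much does the parent-read rule magnify the error? Can any other rule do better?

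The obstacle is a cycle of length about $\sqrt T$. Twice per cycle the opponent admits the player to a set, and the strategy there flips. During these visits the own reach is zero. It is positive only while the opponent keeps the set unvisited. In one game this happens after the first flip, and in the other after the second. The exact averages at the set are therefore nearly opposite. Yet the visits look the same, and the parent's sums never differ by more than about one cycle's weight.

Our contributions are as follows. (1) We prove a lower bound of $\Omega(\min\{1,\gamma\sqrt T\})$ for every rule that works from the readings and the set's own visits, when the other sets return their exact averages (Theorem 1). The errors are adversarial and the payoffs depend on $T$ and $\gamma$. (2) We prove that the parent-read rule loses $O(\gamma\sqrt{T\log T})$ when the nonzero sampled payoffs have polynomially bounded ratios. If the errors also have mean zero and are uncorrelated, its expected loss is $O(\gamma\sqrt{\log T})$ (Theorem 2).

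In this model, a fit of the parent's average needs accuracy $o(T^{-1/2})$ to give any vanishing worst-case guarantee. It needs accuracy $O(1/T)$ to keep the usual rate $T^{-1/2}$.

## 2 BACKGROUND

**Games.** Games are finite, two-player and zero-sum, with perfect recall. The payoffs span an interval of width $\Delta_u$. The exploitability of a profile $\sigma$ is
$$\tfrac12\Big[\max_{\sigma_1'}u_1(\sigma_1',\sigma_2)+\max_{\sigma_2'}u_2(\sigma_1,\sigma_2')\Big].$$

**Outcome sampling.** An iteration draws one terminal history for each player, called that player's traversal. Chance and the opponent follow their current probabilities. The traversing player samples from $\varepsilon\,\mathrm{unif}+(1-\varepsilon)\sigma_t$, with $\varepsilon\in(0,1]$ fixed. A set is *visited* when its owner's traversal passes through it.

Suppose $I$ is visited and $a^*$ is drawn there. The *sampled value* $v$ is the owner's payoff, times the probability under $\sigma_t$ of its later actions, divided by the sampling probability of all its actions on the history. The regret $R_t(b)$ of each action at $I$ grows by
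$$r(b)=v\,\big(\mathbb 1\{b=a^*\}-\sigma_t(I,a^*)\big).\tag{1}$$
This increment, taken as zero without a visit, is unbiased for the counterfactual regret (Lanctot et al., 2009). Regrets start at zero. The strategy is proportional to the positive part $R_t^+$, and uniform if $R_t^+=0$. Updates may be simultaneous, or alternating with player 1 first.

**The exact average.** Write $\pi_t(I)$ for the own reach of $I$ under $\sigma_t$, and put
$$W_I(t)=\sum_{u\le t}\pi_u(I),\qquad S_I^t=\sum_{u\le t}\pi_u(I)\,\sigma_u(I,\cdot).$$
The exact average plays $S_I^t/W_I(t)$ at $I$, and its own reach there is $W_I(t)/t$. The number $W_I(t)$ is the parent's running sum for the action leading to $I$. At each visit and at the end, the parent-read rule adds the strategy last in force times the growth of $W_I$ since its previous read.

## 3 AVERAGING FROM AN INEXACT SUM

Fix a set $I$ of player 1 and tolerances $\gamma,\delta>0$. A *report* supplies at every iteration $u$ a reading $\hat W(u)$ with
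$$|\hat W(u)-W_I(u)|\le\gamma u.\tag{2}$$
It also supplies the opponent's strategy, with each probability correct to within $\delta$. The errors may depend on the run so far. Condition (2) says that the parent's sequence-form average is known to within $\gamma$.

**The rules.** The *view* of $I$ at time $t$ consists of:

- the readings $\hat W(u)$ for all $u\le t$;
- for each visit, its iteration, the sampled history and payoff, player 1's entire current strategy, and the reported strategy of the opponent;
- player 1's entire strategy after iteration $t$.

A *rule* is any map, possibly randomized, from views to distributions over the actions at $I$. It has unlimited memory and time. The view determines the regrets at $I$, the own reach at every visit and, up to the tolerance $\delta$, the sampling probabilities. The optimistic rule with or without a tail, both stochastic rules and the parent-read rule, as listed by Anonymous (2027), can all be run on it. The view omits the opponent's traversal and the stored regrets of other sets.

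### 3.1 EVERY RULE AMPLIFIES THE ERROR BY THE SQUARE ROOT OF THE HORIZON

**Theorem 1 (no rule tolerates an inexact sum).** *For every $\varepsilon\in(0,1]$ there are $c_*>0$ and $T_0$ with the following property. Let $T\ge T_0$, $\gamma\ge1/T$ and $\delta>0$. There are two games $G^+,G^-$ with payoffs in $[-1,1]$ on one fixed tree with six information sets, a set $I$, a report for each game, and a time $t\in[T/2,T]$ such that, for every rule, in at least one of the games the following hold together with probability at least $c_*$.*

*(a) The exact average after $t$ iterations has exploitability at most $1/T$.*

*(b) Replacing its strategy at $I$ by the rule's output gives exploitability at least $c_*\min\{1,\gamma\sqrt T\}$.*

The rule may know both games and all parameters. It is only not told which game is being solved. The constant does not depend on $\delta$, so the opponent's probabilities can be supplied to any finite precision.

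A rule that ignores the readings is covered by $\gamma=1$ and has constant worst-case exploitability. This includes the optimistic rule plus tail, which is exact in the counterexample of Anonymous (2027, Proposition 2).

Some condition on the other sets is necessary, because avoiding $I$ altogether is nearly optimal in both games. The proof of (b) uses only that the returned own reach of $I$ is at least a constant fraction of the exact one.

### 3.2 THE PARENT-READ RULE NEARLY ATTAINS THE BOUND

Let $A$ be the largest number of actions at a set, and $d$ the largest number of decisions of one player on a history. Let $\Lambda_I$ be the ratio of the largest to the smallest nonzero absolute payoff sampled at visits of $I$, or one if there is none. Put
$$\lambda_I=\ln\!\big(\sqrt{AT}\,(A^2/\varepsilon)^d\,\Lambda_I\big).$$

**Theorem 2 (what inexact reads cost the parent-read rule).** *At each set of a collection $\mathcal I$, run the parent-read rule on readings that satisfy (2), and set negative entries to zero before normalizing. Return the exact average elsewhere.*

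*(a) On every run, the exploitability after $T$ iterations exceeds that of the exact average by at most*
$$\frac{\Delta_u\gamma}{2}\sum_{I\in\mathcal I}\Big(3+\sqrt{8AT\lambda_I}\Big).$$

*(b) Suppose that, given the run, the errors at each set have mean zero and are uncorrelated across iterations. Then the expected excess, given the run, is at most*
$$\frac{\Delta_u\gamma}{2}\sum_{I\in\mathcal I}\sqrt{A(5+8A\lambda_I)}.$$

On the runs used for Theorem 1 we have $\Lambda_I\le2$. There the two bounds differ by a factor $O(\sqrt{\log T})$ whenever $\gamma\le T^{-1/2}$. For larger $\gamma$ the lower bound is already constant. Part (b) shows that the factor $\sqrt T$ requires systematic errors.

## 4 TWO GAMES THAT A SET CANNOT TELL APART

### 4.1 THE GAMES EXCHANGE THE ROLES OF TWO ACTIONS

Player 1 has three nested sets. The set $P$ has actions $a,a',\mathsf n,\mathsf s$. Below $a$ lies $Q$, with actions go and stop. Below go lies $I$, with actions $\mathsf r,\mathsf l$. Player 2 has a set $Y$ with actions $\mathsf E,\mathsf W,\mathsf N,\mathsf S$. Each player $i$ also has a *switch* $O_i$ with actions on and off.

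Chance picks uniformly among the fifteen branches of Table 1. A player observes only which of its sets it is at. Every continuation not listed ends the game with payoff zero.

Table 1: The tree. The scales satisfy $0<\mu\ll\kappa=T^{-3}$.

| Branch | Order of play | Payoff |
|---|---|---|
| clock | $Y$, then $P$ | $15\kappa$ times the entry of $M$, to player 1 |
| training | $Y$; after $\mathsf E$ or $\mathsf W$, $P$; after $a$, $Q$; after go, $I$ | to player 1: $30\mu$ for $(\mathsf E,\mathsf r)$ and $(\mathsf W,\mathsf l)$; $15\mu$ for $(\mathsf E,\mathsf l)$ and $(\mathsf W,\mathsf r)$ |
| audit | $O_2$; after on, $P$; after $a$, $Q$; after go, $I$ | $-1$ to player 1 for the *wrong* action |
| five loading $P$ | $O_2$; after on, $P$ | positive to player 1 for one action |
| two loading $Q$ | $O_2$; after on, $P$; after $a$, $Q$ | positive to player 1 for one action at $Q$ |
| five loading $Y$ | $O_1$; after on, $Y$ | positive to player 2 for one action |

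The clock matrix has rows $\mathsf e,\mathsf w,\mathsf n,\mathsf s$ and columns $\mathsf E,\mathsf W,\mathsf N,\mathsf S$:
$$M=\begin{pmatrix}\tfrac12&-\tfrac12&0&0\\-\tfrac12&\tfrac12&0&0\\0&0&1&-1\\0&0&-1&1\end{pmatrix}.$$
In $G^+$ the actions $(a,a')$ are the rows $(\mathsf e,\mathsf w)$, and the wrong action is $\mathsf l$. In $G^-$ they are $(\mathsf w,\mathsf e)$, and the wrong action is $\mathsf r$.

With constant probability the loading branches install chosen regrets in eight iterations, and both switches then turn off. The clock drives the cycle. The training branch makes $I$ follow it and slowly raises the probability of go. The audit branch lets a best response punish a wrong average.

### 4.2 THE CLOCK HAS AN ORBIT ALONG WHICH PERTURBATIONS DO NOT GROW

At a given set let $c_t=\|R_t^+\|_2$. For an action $b$ at $P$ or $Y$, define its *deficit* $D_t(b)=c_t-R_t(b)$, in units of $\kappa$. Let $x$ and $y$ be the strategies at $P$ and $Y$. Apart from the growth of the norms, the eight deficits have drift
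$$f(x,y)(b)=\begin{cases}x^\top My-(My)(b)&b\text{ at }P,\\ (x^\top M)(b)-x^\top My&b\text{ at }Y.\end{cases}$$

Table 2 lists pure profiles $z_j$, their drifts $f_j=f(z_j)$ and points $p_j$. Rows 4 to 7 are obtained by the *mirror*, which swaps $\mathsf e\leftrightarrow\mathsf w$, $\mathsf n\leftrightarrow\mathsf s$, $\mathsf E\leftrightarrow\mathsf W$ and $\mathsf N\leftrightarrow\mathsf S$. The rows then repeat with period eight. Since $p_{j+1}=p_j+f_j$, the points form a closed polygon. We write $m_j=p_j+f_j/2$ for the midpoints of its edges.

Table 2: Half of the orbit, in the coordinates $(\mathsf e,\mathsf w,\mathsf n,\mathsf s;\mathsf E,\mathsf W,\mathsf N,\mathsf S)$.

| $j$ | $z_j$ | $f_j$ | $p_j$ |
|---|---|---|---|
| 0 | $(\mathsf s,\mathsf E)$ | $(-\frac12,\frac12,0,0;\,0,0,-1,1)$ | $(\frac32,1,3,0;\,0,\frac12,1,0)$ |
| 1 | $(\mathsf s,\mathsf N)$ | $(-1,-1,-2,0;\,1,1,0,2)$ | $(1,\frac32,3,0;\,0,\frac12,0,1)$ |
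| 2 | $(\mathsf e,\mathsf N)$ | $(0,0,-1,1;\,\frac12,-\frac12,0,0)$ | $(0,\frac12,1,0;\,1,\frac32,0,3)$ |
| 3 | $(\mathsf n,\mathsf N)$ | $(1,1,0,2;\,-1,-1,0,-2)$ | $(0,\frac12,0,1;\,\frac32,1,0,3)$ |

We start the deficits at $\tau m_0$, where $\tau$ is a large multiple of $\sqrt T$. The run must then stay near the scaled polygon for $\Theta(\sqrt T)$ turns, so even a small amplification per turn would destroy the construction. The entries $\pm\frac12$ prevent this: three turns of the linear return map give the identity (Lemma 3). The perturbations of all turns therefore add up to only $O(\sqrt T)$ (Lemma 4).

## 5 RELATED WORK

**Sampled and fitted averages.** Optimistic, lazy and stochastic averaging go back to Lanctot et al. (2009) and Lanctot (2013). Gibson et al. (2012) accumulate on the opponent's traversal. The closest work is Anonymous (2027), whose counterexample concerns three particular rules in one fixed game. Theorem 1 concerns all rules on the view and quantifies the value of an inexact parent, but its payoffs vary with the horizon. Networks approximate the average in Brown et al. (2019) and Li et al. (2020), and Steinberger (2019) avoids that approximation. Li & Huang (2026) study the resolution of floating-point sums. We know of no earlier lower bound over all such rules.

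**Dynamics of regret matching.** The second inequality of Lemma 1 appears in Lin et al. (2026, equation 3.1), following work on the regret norm by Anagnostides et al. (2025). In potential games, Lin et al. also install initial regrets through auxiliary players and obtain a Nash gap from an action that is never played. Our loading and audit branches are analogous devices. Viossat & Zapechelnyuk (2012) relate no-regret dynamics to fictitious play. Its piecewise affine return maps were studied by van Strien (2009) and Ostrovski & van Strien (2010). The last step of our lower bound is Le Cam's two-point argument.

## 6 CONCLUSION

Under one-sided exploration, an adversarial error $\gamma\ge1/T$ in the parent's average can cost $\Omega(\min\{1,\gamma\sqrt T\})$, however the set processes its view. The parent-read rule nearly attains this bound. A solver whose fitted sums may have larger systematic errors needs information from outside the view. The opponent's traversal is one source: there the stochastic rules need no reading at all (Anonymous, 2027, Theorem 3).

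The lower bound is a worst-case statement with a very small constant. Its payoff scale $\mu$ comes from a continuity argument and is not bounded below. We do not prove it for a single game at all horizons, for rounding errors in particular, or for regret matching$^+$.

## REFERENCES

I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067, 2025.

Anonymous. What does the average strategy of Monte Carlo CFR actually average? Under review at *ICLR*, 2027.

N. Brown, A. Lerer, S. Gross, and T. Sandholm. Deep counterfactual regret minimization. In *ICML*, 2019.

R. Gibson, M. Lanctot, N. Burch, D. Szafron, and M. Bowling. Generalized sampling and variance in counterfactual regret minimization. In *AAAI*, 2012.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

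M. Lanctot. *Monte Carlo Sampling and Regret Minimization for Equilibrium Computation and Decision-Making in Large Extensive Form Games*. PhD thesis, University of Alberta, 2013.

M. Lanctot, K. Waugh, M. Zinkevich, and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. In *NeurIPS*, 2009.

B. Li and L. Huang. GPU-CFR: 80x faster counterfactual regret minimization by compiling the game to static dataflow and CUDA graph replay. arXiv:2609.11923, 2026.

H. Li, K. Hu, S. Zhang, Y. Qi, and L. Song. Double neural counterfactual regret minimization. In *ICLR*, 2020.

T. Lin, Q. Qian, Y. Shi, and J. Li. Does regret matching converge in potential games? arXiv:2612.30801, 2026.

G. Ostrovski and S. van Strien. Piecewise linear Hamiltonian flows associated to zero-sum games: Transition combinatorics and questions on ergodicity. arXiv:1011.2018, 2010.

E. Steinberger. Single deep counterfactual regret minimization. arXiv:1901.07621, 2019.

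S. van Strien. A new class of Hamiltonian flows with random-walk behavior originating from zero-sum games and fictitious play. arXiv:0906.2058, 2009.

Y. Viossat and A. Zapechelnyuk. No-regret dynamics and fictitious play. arXiv:1207.0660, 2012.

M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NeurIPS*, 2007.

## A PROOFS

Appendix A.1 proves Theorem 2. Appendices A.2 to A.5 prove Theorem 1.

### A.1 REGRET MATCHING MOVES SLOWLY

**Lemma 1 (the regret norm).** *At every set, with $r$ the increment of iteration $t$,*
$$c_{t+1}^2\le c_t^2+\|r\|_2^2,\qquad \|R_{t+1}^+-R_t^+\|_2^2\le c_{t+1}^2-c_t^2.$$
*In particular $c_t$ is nondecreasing, and it is positive after the first nonzero update.*

*Proof.* By (1), $\langle R_t^+,r\rangle=0$. The first inequality follows from $\|(R_t+r)^+\|_2\le\|R_t^++r\|_2$. For the second, expand the square and use
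$$\langle R_{t+1}^+,R_t^+\rangle\ge\langle R_t+r,R_t^+\rangle=c_t^2.$$
The first nonzero update occurs at the uniform strategy. Its entries sum to zero, so one is positive. □

We use two further facts. For nonzero nonnegative vectors, the triangle inequality gives
$$\Big\|\frac{X}{\|X\|_1}-\frac{Z}{\|Z\|_1}\Big\|_1\le\frac{2\|X-Z\|_1}{\|Z\|_1}.\tag{3}$$
Also, the exploitability of $\tilde\sigma$ exceeds that of $\sigma$ by at most
$$\frac{\Delta_u}{4}\sum_I\pi^\sigma(I)\,\|\tilde\sigma(I,\cdot)-\sigma(I,\cdot)\|_1,\tag{4}$$
where $\pi^\sigma(I)$ is the own reach under $\sigma$ (Anonymous, 2027, Lemma 3).

**Restatement (Theorem 2, in brief).** *Each set of $\mathcal I$ contributes to the excess at most $\Delta_u\gamma/2$ times $3+\sqrt{8AT\lambda_I}$. With uncorrelated mean-zero errors, this factor becomes $\sqrt{A(5+8A\lambda_I)}$ in expectation.*

*Proof.* Fix a set $I$ with at least two actions, and write $\sigma_t$ for its strategy. If it never samples a nonzero payoff, it never moves. Otherwise let $u_{\min}$ and $u_{\max}$ be the extreme nonzero absolute payoffs that it samples.

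At the first visit with a nonzero payoff, $I$ and all own sets below it are still uniform, by perfect recall. Hence $|v|\ge u_{\min}A^{-(d-1)}$, and the first positive norm is at least $u_{\min}A^{-d}$. Every update has $\|r\|_2\le\sqrt A\,(A/\varepsilon)^du_{\max}$. By Lemma 1, the final norm is at most $e^{\lambda_I}$ times the first positive one.

The first move has $\ell_1$ length at most two. For every later move, (3) and Lemma 1 give
$$\|\sigma_{t+1}-\sigma_t\|_1^2\le4A\Big(1-\frac{c_t^2}{c_{t+1}^2}\Big)\le8A\ln\frac{c_{t+1}}{c_t}.$$
These squares sum to at most $8A\lambda_I$. By Cauchy–Schwarz, all moves together have length at most $2+\sqrt{8AT\lambda_I}$.

Let $e_t=\hat W(t)-W_I(t)$, with $e_0=0$. The strategy is constant between visits, so the rule's sum is $\hat S=\sum_{t\le T}(\hat W(t)-\hat W(t-1))\sigma_t$. Summation by parts gives
$$\hat S-S_I^T=e_T\sigma_T+\sum_{t<T}e_t(\sigma_t-\sigma_{t+1}).$$
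Thus $\|\hat S-S_I^T\|_1\le\gamma T(3+\sqrt{8AT\lambda_I})$. Under the assumption of (b) the cross terms have mean zero, so, given the run,
$$\mathbb E\|\hat S-S_I^T\|_1\le\sqrt{A\,\mathbb E\|\hat S-S_I^T\|_2^2}\le\gamma T\sqrt{A(5+8A\lambda_I)}.$$

Clipping does not increase the distance to $S_I^T$. By (3), the normalized error is at most $2\|\hat S-S_I^T\|_1/W_I(T)$. This also holds for an arbitrary output if the clipped vector is zero. The weight of $I$ in (4) is $W_I(T)/T$, which gives both claims. Sets with $W_I(T)=0$ contribute nothing. □

### A.2 EIGHT ITERATIONS LOAD THE REGRETS

From here on, values and regrets at $P,Y$ are in units of $\kappa$, and those at $Q,I$ are in units of $\mu$. All sampled values at $P,Y$ from the clock branch, and at $Q,I$ from the training branch, have magnitude at most $C=480/\varepsilon^3$. Put
$$\Delta=C_0\sqrt T,\qquad\tau=K\Delta,\qquad\rho=\min\Big\{\frac1{2C},\frac{\gamma T}{8C\tau}\Big\}.$$
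We choose $C_0\ge2$, then $K$, then $T_0$ sufficiently large, each depending only on $\varepsilon$. The constants in $O(1)$ and $O(\Delta)$ depend only on $\varepsilon$, and not on $K$.

A loading branch is specified by an action and a positive sampled value.

- For $P$, use $(\mathsf s,\frac43)$, then $(\mathsf s,4\tau)$, then $(b,\,4\tau+\frac43-\tau m_0(b))$ for each of the other three actions $b$.
- For $Y$, use the same list with $\mathsf E$ in place of $\mathsf s$.
- For $Q$, use $(\text{stop},2T/\rho)$, then $(\text{go},T/\rho)$.

The branch's payoff is this value times the owner's sampling probability of its actions in the sequence below. That probability is deterministic. Since $m_0(\mathsf e)=m_0(\mathsf w)$, the loading payoffs agree in the two games.

**Lemma 2 (loading).** *For small $\mu$, with probability at least $q_0=(\varepsilon^2/240)^{16}$, the first eight iterations follow a fixed sequence after which:*

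- *both switches play off, and $I$ has not been visited;*
- *$R(\mathrm{go})=0$ and $R(\mathrm{stop})=T/\rho$;*
- *$R(b)=1-\tau m_0(b)$ at $P$ and $Y$, up to a term that vanishes as $\mu\to0$.*

*Along this sequence $W_I(u)=1/8$ for $1\le u\le8$.*

*Proof.* In iterations 1 to 7, player 1 samples the listed branches and actions for $P$ and then $Q$. Player 2 samples those for $Y$, and then twice samples the audit branch with off. Both switches remain uniform.

By (1), the first update at $P$ or $Y$ gives regret $1$ to the named action and $-\frac13$ to the others. The second lowers the others by $4\tau$. Each remaining update raises only its named action, to the stated negative value. At $Q$ the regrets of go and stop become $(-T/\rho,T/\rho)$ and then $(0,T/\rho)$. The effect of these two traversals on $P$ vanishes with $\mu$.

In iteration 8 each player samples the first loading branch of the other player and chooses on. It receives a negative payoff, so its switch turns off. Each of the sixteen traversals has probability at least $\frac1{15}\cdot\frac12\cdot\frac\varepsilon4\cdot\frac\varepsilon2$. The own reach of $I$ is $1/8$ in iteration 1 and zero in iterations 2 to 8. □

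### A.3 THE RETURN MAP HAS FINITE ORDER

Between $z_j$ and $z_{j+1}$, one action $o_j$ is replaced by an action $b_j$. Table 2 shows that $f_j$ vanishes on the actions of $z_j$, and that
$$f_j(b_j)=-1,\qquad f_{j+1}(o_j)=1,\qquad m_j(b_j)=\tfrac12,\qquad p_{j+1}(o_{j-1})=1.\tag{5}$$
On the broken line from $m_j$ through $p_{j+1}$ to $m_{j+1}$, the five coordinates outside $z_j\cup z_{j+1}$ are at least $\frac12$.

Let $H_j\subset\mathbb R^8$ consist of the vectors that vanish on the three actions of $z_j\cup z_{j+1}$. Define
$$\Pi_jD=D+D(b_j)f_j.$$
This linear map follows the drift $f_j$ until the deficit of $b_j$ is zero. It maps $H_{j-1}$ into $H_j$, and it sends both $p_j$ and $m_j$ to $p_{j+1}$.

**Lemma 3 (finite order).** *The maps $U_j=\Pi_j\cdots\Pi_1:H_0\to H_j$ are invertible and have period 24 in $j$.*

*Proof.* For $D\in H_7$, the successive coefficients of $f_0,\dots,f_3$ in $\Pi_3\Pi_2\Pi_1\Pi_0D$ are
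$$\ell_0=D(\mathsf N),\quad \ell_1=D(\mathsf e)-\tfrac{\ell_0}2,\quad \ell_2=D(\mathsf n)-2\ell_1,\quad \ell_3=D(\mathsf W)+\ell_1-\tfrac{\ell_2}2.$$
Together with $k=D(\mathsf w)$, these are linear coordinates on $H_7$. Apply the four maps and then the mirror. The result $D'\in H_7$ has
$$D'(\mathsf e)=k+\tfrac{\ell_0}2-\ell_1+\ell_3,\qquad D'(\mathsf w)=\ell_3,\qquad D'(\mathsf n)=\ell_2+2\ell_3,$$
$$D'(\mathsf W)=\ell_1+\tfrac{\ell_2}2-\ell_3,\qquad D'(\mathsf N)=\ell_0+2\ell_1-2\ell_3.$$
Put $\phi=\ell_1-\ell_3$ and $\psi=\ell_1-k$. The coordinates $(\ell_0,\ell_1,\ell_2,\ell_3,k)$ have changed by
$$(2\phi,\;-2\phi-\psi,\;2\phi+2\psi,\;-\phi-2\psi,\;\psi-\phi).$$
In particular $(\phi,\psi)$ becomes $(\psi,-\phi-\psi)$, and at the next application $(-\phi-\psi,\phi)$. These three pairs sum to zero, so three applications restore every coordinate.

The mirror conjugates $\Pi_j$ to $\Pi_{j+4}$. Hence $\Pi_{11}\cdots\Pi_0$ is the mirror on $H_7$, and $\Pi_{23}\cdots\Pi_0$ is the identity. All $H_j$ have dimension five, so every factor is invertible. Any 24 consecutive factors then compose to the identity. □

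### A.4 THE SAMPLED RUN STAYS NEAR THE ORBIT

The *ideal run* starts at iteration 9 from the state of Lemma 2, without its vanishing term. Both switches are held at off, and $P$ and $Y$ are updated only from the clock branch. Everything else follows the algorithm. In our units the ideal run does not depend on $\mu$.

Write $x_t,y_t$ for its strategies at $P,Y$, and $g_t$ for its probability of go. Let $t_0=9$, and let $t_{j+1}$ be the first $t>t_j$ with $D_t(o_j)\ge\tau/2$. *Stage $j$* consists of the iterations $t_j\le t<t_{j+1}$.

**Lemma 4 (the ideal run).** *With probability at least $9/10$, the following hold for all states up to time $T+1$.*

*(a) In stage $j$, every action at $P,Y$ outside $z_j\cup z_{j+1}$ has negative regret. A completed stage gives each of $z_j$ and $z_{j+1}$ total probability $\tau/2+O(\Delta)$.*

*(b) The action $\mathsf l$ has negative regret in stages $1,2$ modulo eight, and $\mathsf r$ has negative regret in stages $5,6$.*

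*(c) $\big|\sum_{u=9}^{t-1}(x_u(\mathsf e)-x_u(\mathsf w))\big|\le2\tau$.*

*(d) The probability $g_t$ is nondecreasing and at most $2C\rho t/T$. It is at least $\rho/72$ for $t\ge T/4$.*

*Proof.* **The noise.** Write
$$D_{t+1}-D_t=f(x_t,y_t)+\xi_t,\qquad \xi_t=\eta_t+\nu_t+\chi_t.$$
Here $\eta_t$ is the sampling error, a bounded martingale difference. The vector $\nu_t\ge0$ contains the increments of the two norms. The term $\chi_t$ is zero under simultaneous updates. Under alternation it equals $f(x_{t+1},y_t)-f(x_t,y_t)$ on the coordinates of $Y$, and zero on those of $P$.

Extend $U_j^{-1}$ to a map $L_j$ on $\mathbb R^8$ by first projecting orthogonally onto $H_j$. By Lemma 3, the matrices $B_j=L_{j+1}\Pi_{j+1}\Pi_j$ form a finite set. The stage $j(t)$ is known before iteration $t$. Thus $\sum_t\eta_t$ and $\sum_tB_{j(t)}\eta_t$ are martingales with increments $O(1)$. So are the accumulated sampling errors of $R(\mathsf r)-R(\mathsf l)$ and of the sampled value of go.

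For large $C_0$, Doob's inequality bounds all four martingales by $\Delta$ throughout the run with probability at least $9/10$. We work on this event. By Lemma 1 we may also assume that the norms at $P,Y,I$ never exceed $\Delta$.

Deficits are nonnegative and change by $O(1)$ per iteration. An action played with probability one has deficit zero. An action with deficit above $\Delta$ has negative regret, and therefore probability zero.

**The induction for (a).** We prove (a) by induction on time, together with the claim that the profile at $t_j$ is $z_j$. Both hold at $t_0$. Let $t_j<t\le t_{j+1}$, and assume both before $t$.

Every completed stage has length at least $\tau/2$, so there are at most $2T/\tau\le\Delta$ of them. Within a stage one player's strategy is constant. If it is $y$, the terms $\chi_u$ telescope. If it is $x$, they vanish except possibly for the last. Hence their sum over any initial part of a stage is $O(1)$. The terms $\nu_u$ have total size $O(\Delta)$, because the norms are nondecreasing.

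The drift is affine in the strategy that is not constant. Therefore
$$D_t=D_{t_j}+\alpha f_j+\beta f_{j+1}+\sum_{u=t_j}^{t-1}\xi_u,\tag{6}$$
where $\alpha,\beta\ge0$ are the total probabilities of $z_j,z_{j+1}$ so far in the stage. We have $\alpha+\beta=t-t_j$, and the last sum is $O(\Delta)$.

**Errors do not build up across stages.** For $i\le j$ put $X_i=\Pi_iD_{t_i}$. This lies in $H_i$, because $D_{t_i}$ vanishes on $z_i$. Apply $\Pi_{i+1}\Pi_i$ to (6) for a completed stage $i$. By (5) this map annihilates both $f_i$ and $f_{i+1}$. Also $\Pi_iD_{t_{i+1}}=D_{t_{i+1}}$. Thus
$$X_{i+1}=\Pi_{i+1}X_i+\Pi_{i+1}\Pi_i\sum_{u=t_i}^{t_{i+1}-1}\xi_u.$$
Apply $L_{i+1}$ and sum over $i<j$. Since $X_0=\tau p_1$,
$$L_jX_j=\tau p_1+\sum_{u=9}^{t_j-1}B_{j(u)}\xi_u=\tau p_1+O(\Delta).$$
Here the $\eta$ terms form one of the bounded martingales, the $\nu$ terms have total size $O(\Delta)$, and the $\chi$ terms contribute $O(1)$ per stage.

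Applying $U_j$ gives $X_j=\tau p_{j+1}+O(\Delta)$, uniformly in $j$. Now $D_{t_j}=X_j-D_{t_j}(b_j)f_j$. For $j\ge1$, its coordinate $o_{j-1}$ equals $\tau/2+O(1)$ by the definition of $t_j$. By (5) this forces $D_{t_j}(b_j)=\tau/2+O(\Delta)$. Hence
$$D_{t_j}=\tau m_j+O(\Delta),\tag{7}$$
which also holds for $j=0$.

**The current stage.** Equations (5) to (7) give
$$D_t(b_j)=\tau/2-\alpha+O(\Delta),\qquad D_t(o_j)=\beta+O(\Delta).$$
The first quantity is nonnegative and the second is at most $\tau/2+O(1)$. So $\alpha,\beta\le\tau/2+O(\Delta)$. One of $o_j,b_j$ had positive probability at $t-1$, so one of the two quantities is $O(\Delta)$. Thus $\beta=O(\Delta)$ or $\alpha=\tau/2+O(\Delta)$.

It follows that $D_t$ is within $O(\Delta)$ of $\tau$ times the broken line from $m_j$ to $m_{j+1}$. For large $K$, the five other deficits exceed $\Delta$. If $t=t_{j+1}$, so does the deficit of $o_j$. The profile is then $z_{j+1}$, and both $\alpha$ and $\beta$ equal $\tau/2+O(\Delta)$. This completes the induction. It also shows that every partial sum of the $\xi_u$ is $O(\Delta)$.

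**Part (b).** Both $R(\mathsf r)-R(\mathsf l)$ and $D(\mathsf w)-D(\mathsf e)$ start at zero and have drift $y_t(\mathsf E)-y_t(\mathsf W)$. They therefore differ by $O(\Delta)$. By Table 2, the second is $\tau/2+O(\Delta)$ in stages $1,2$ and $-\tau/2+O(\Delta)$ in stages $5,6$. Since no regret at $I$ exceeds $\Delta$, (b) follows for large $K$.

**Part (c).** The difference $D(\mathsf E)-D(\mathsf W)$ has drift $x_t(\mathsf e)-x_t(\mathsf w)$. On the scaled polygon it lies in $[-\tau/2,\tau/2]$. The sum in (c) therefore has magnitude at most $\tau+O(\Delta)$.

**Part (d).** Let $V_t$ be the sum of the sampled values of go in iterations $9$ to $t-1$. A value $v\ge0$ raises $R(\mathrm{go})$ by $v(1-g)$ and lowers $R(\mathrm{stop})$ by $vg$. Sampling stop changes nothing. Hence $g_t$ is nondecreasing.

Since $V_t\le C(t-9)\le T/(2\rho)$, we have $R(\mathrm{stop})\ge T/(2\rho)\ge R(\mathrm{go})$. Thus $g_t\le\frac12$ and $V_t/2\le R_t(\mathrm{go})\le V_t$, which give
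$$\frac{\rho V_t}{3T}\le g_t\le\frac{2\rho V_t}{T}.$$
The drift of $V_t$ is at least $y_t(\mathsf E)+y_t(\mathsf W)$. By (a), these two actions receive a share $\frac14+O(1/K)$ of each turn. For $t\ge T/4$ we get $V_t\ge T/20-\Delta\ge T/24$. □

### A.5 THE TWO VIEWS COINCIDE

**Restatement (Theorem 1, in brief).** *At some time $t\in[T/2,T]$, every rule has, in one of $G^+,G^-$ and with probability at least $c_*$, exploitability at least $c_*\min\{1,\gamma\sqrt T\}$ while the exact average has exploitability at most $1/T$.*

*Proof.* Call a sequence of sampled histories *good* if it has positive probability in the ideal run and satisfies Lemma 4. Call stages $0,3,4,7$ modulo eight *open*. On a good sequence, $\mathsf E$ and $\mathsf W$ have positive probability only in open stages. In an open stage $P$ plays $\mathsf n$ or $\mathsf s$ with probability one. By Lemma 4(b), whenever $a$ has positive probability, the wrong action at $I$ has probability zero.

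**Coupling the ideal runs.** Use the same chance branches in both games. In the clock branch, use the same sampled rows and columns of $M$. Then $x_t$, indexed by rows, and $y_t$ agree in the two runs. On player 1's traversals of the training branch, use the same action of the opponent. Use common uniform random numbers to decide whether $a$ is drawn and to draw the actions at $Q$ and $I$.

Both sequences are good with probability at least $4/5$. In that case, whenever $I$ can be visited, $a$ has sampling probability $\varepsilon/4$ in both games. By induction the visits, their payoffs and the regrets at $Q,I$ coincide.

Define the common readings
$$\hat W(t)=\frac18+\frac12\sum_{u=9}^tg_u\big(x_u(\mathsf e)+x_u(\mathsf w)\big).$$
In either ideal run, summation by parts and Lemma 4(c,d) give
$$|\hat W(t)-W_I(t)|=\frac12\Big|\sum_{u=9}^tg_u\big(x_u(\mathsf e)-x_u(\mathsf w)\big)\Big|\le2\tau g_t\le\frac{\gamma t}2$$
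for $t\ge9$. The readings are exact for $1\le t\le8$.

The two views therefore agree at every time $t$ for which $t+1$ lies in an open stage. By Lemma 4(a), this holds for at least a third of the integers in $[T/2,T]$. By averaging, there is a deterministic $t$ in this interval at which, with probability at least $1/4$, both sequences are good and the views agree.

Give the rule the same random bits in both runs. It assigns probability at least $\frac12$ to $\mathsf l$ or to $\mathsf r$. Hence in one of the games, with ideal probability at least $1/8$, the sequence is good and the rule gives the wrong action probability at least $\frac12$.

**Passing to the actual runs.** Fix a good sequence. Replay the actual algorithm along it, after the loading sequence of Lemma 2.

A switch that is off stays off unless its owner samples a positive payoff after on. This can happen only on player 2's traversal of the audit branch, through the wrong action. Player 1 does not explore on that traversal, so a good sequence contains no such sample. Both switches therefore stay off.

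The actual updates at $P,Y$ then differ from the ideal ones only through payoffs proportional to $\mu$. Regret matching is continuous at vectors with a positive entry. The only zero regret vector is that of $I$ before its first visit, and it is zero in both runs. By induction over the traversals, all strategies and all regrets at $P,Y,Q,I$, in our units, converge to their ideal values as $\mu\to0$. So does the probability of the sequence, conditional on loading.

There are finitely many good sequences. We can therefore fix one $\mu>0$ such that the following hold on all of them, in both games.

- The actual probability, including loading, is at least $q_0/2$ times the ideal one.
- The negative regrets in Lemma 4(a,b) remain negative.
- The opponent's probabilities are within $\delta$ of their ideal values, and $W_I$ is within $\gamma/2$ of its ideal value.

By the second item, $P$ is pure at every visit of $I$, and also at the read-out when $t+1$ is in an open stage. The sampling probability of $a$ at visits is exactly $\varepsilon/4$, so the strategies at $Q,I$ equal their ideal values exactly.

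Let the report supply $\hat W$ and the opponent's ideal strategy, both computed from the samples so far. If loading fails, or a supplied value would violate its tolerance, let it supply the true value. This report is admissible on every run, and on the coupled sequences used above it produces exactly the ideal view. So in one game, with actual probability at least $q_0/16$, the sequence is good and the rule gives the wrong action probability at least $\frac12$.

**Exploitability.** For large $T$ and small $\mu$, every payoff outside the audit branch has magnitude at most $T^{-2}$. Player 1 never gains in the audit branch and can avoid losing there. Its best-response value therefore lies in $[-T^{-2},T^{-2}]$.

On a good sequence, the wrong action has positive own sequence probability only in iteration 1, where that probability is $1/16$. The exact average thus has exploitability at most $1/(480t)+T^{-2}\le1/T$. This is (a).

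By Lemma 4(a), the action $a$ has total probability at least $T/40$ during $[T/4,T/2]$. With Lemma 4(d), and decreasing $\mu$ if necessary, this gives $W_I(t)/t\ge\rho/3000$. Against the modified profile, player 2 earns at least
$$\frac1{15}\cdot\frac{W_I(t)}t\cdot\frac12-T^{-2}$$
by choosing on. The exploitability is therefore at least $\rho/180000-T^{-2}$.

Finally, $\rho$ is at least a constant, depending only on $\varepsilon$, times $\min\{1,\gamma\sqrt T\}$. This minimum is at least $T^{-1/2}$, so the term $T^{-2}$ is negligible for $T\ge T_0$. This proves (b). □
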